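\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}

\title{Optimal control of heavy-tailed semi-Markov processes:\\ the scaling limit and a nonlinear Caputo derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
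\noindent We determine the scaling limit of an intensity-control problem for semi-Markov processes on a compact state space. The holding times have a regularly varying tail of index $-\alpha$, $0<\alpha<1$, and the embedded chains approximate a Feller process with generator $A$. The controller multiplies the hazard rate by a factor $u$, chosen in a compact interval of $(0,\infty)$ containing $1$, and pays a convex cost $c(u)\ge0$ per unit of hazard, with $c(1)=0$. If $\log c$ is integrable, the value functions converge uniformly. For terminal costs in the domain of $A$, the limit at age zero is the unique classical solution of $\cD_Gw=Aw$, where $\cD_G$ is a nonlinear fractional derivative of order $\alpha$ built from the Hamiltonian $G$. This operator determines $c$, and a change of unknown reduces it to the Caputo derivative only when $G$ is linear or entropic. The condition on $c$ is sharp. If $A\neq0$ and $\log c$ is not integrable, the controller can either stop the process or run it infinitely fast at vanishing cost, and the subdiffusive short-time law fails.
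\end{abstract}

\section{Introduction}

This paper asks what becomes of the control problem of Bandini and Confortola \cite{BC} at large scales, when the holding times have infinite mean.

The model is the following. A process $X$ on a space $K$ leaves its current state at a rate $\lambda(a)$ depending on the age $a$, that is, on the time since the last jump. It then moves according to a kernel $P$. The survivor function of a holding time decays like $a^{-\alpha}$, with $0<\alpha<1$. We speed up time by a factor $1/\eps$, which gives a rate $\lambda_\eps$, and we take kernels $P_\eps$ whose suitably normalized generators converge to an operator $A$. Without control the limit is a Markov process run with an inverse stable clock \cite{MS}. Its Kolmogorov equation is
\begin{equation}\label{linear}
\cD w=Aw,\qquad \cD y(t):=\int_0^t a^{-\alpha}\,\dot y(t-a)\,da ,
\end{equation}
where $\cD$ is $\Gamma(1-\alpha)$ times the Caputo derivative. The description of this limit by means of the age is due to Meerschaert and Straka \cite{MSt}. Derivations of such equations from age-structured models are given in \cite{BGLQ}, \cite{PT}.

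In \cite{BC} a control multiplies the jump rate by a bounded factor $u$. We take the running cost $\lambda_\eps(a)c(u)$, which is proportional to the rate, as in \cite[Example 3.7]{BC}. If $t$ is the time to go, the Hamilton--Jacobi--Bellman (HJB) equation reads
\[
(\partial_t-\partial_a)v=\lambda_\eps(a)\,G\big(P_\eps v(t,\cdot,0)-v\big),\qquad G(z)=\min_{u}\{c(u)+uz\}.
\]
A constant factor $u$ changes the tail $a^{-\alpha}$ into $a^{-\alpha u}$. The controller thus acts on the order of the derivative in \eqref{linear}, and no normalization of the jumps suits all constant controls at once. It is therefore not clear that a nontrivial limit exists. For exponential holding times the question is less interesting: the equation becomes $\partial_tw=\eps^{-1}G(\eps A_\eps w)$, so that formally a cost with $G'(0)=1$ leaves no trace in the limit.

Control problems for subdiffusions have been studied by several authors. Kolokoltsov and Veretennikova \cite{KV} derived fractional HJB equations heuristically from random walks with controlled jumps, and they explicitly leave the waiting times uncontrolled. Camilli and De Maio \cite{CD} consider controlled time-changed diffusions, and Giga and Namba \cite{GN} develop viscosity solutions for Hamilton--Jacobi equations with a Caputo derivative. Recently Zhang and Chen \cite{ZC} proved the dynamic programming principle and a viscosity characterization for controlled subdiffusions with a general subordinator. In all these works the law of the clock is fixed, and the fractional derivative is linear. We have found no earlier limit theorem in which the clock is controlled.

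Section \ref{sec:setting} contains the assumptions. The decisive one is
\begin{equation}\label{L}
\int_U|\log c(u)|\,du<\infty ,
\end{equation}
where $U$ is the interval of actions. It holds, for instance, for $c(u)=|u-1|^p$ with any $p\ge1$.

In Section \ref{sec:derivative} we introduce, under \eqref{L}, the operator that replaces $\cD$. Given a function $y$, we solve
\[
\varphi'(a)=-\frac\alpha a\,G\big(y(t-a)-\varphi(a)\big),\qquad \varphi(t)=y(0),
\]
and we set $\cD_Gy(t)=\lim_{a\downarrow0}a^{-\alpha}(y(t-a)-\varphi(a))$. For $G(z)=z$ this is $\cD y(t)$. In general $\cD_G$ obeys a maximum principle and remembers the whole function $c$, not just its behaviour near $u=1$.

In Section \ref{sec:limit} we prove that, under \eqref{L}, the value functions converge uniformly for every bounded uniformly continuous terminal cost $g(x,a)$ (Theorem \ref{thm:limit}). The limit depends on the microscopic model only through $\alpha$ and $A$. The main observation is that the resolvent equation can be integrated in the age variable, which leaves a semilinear equation on $K$ alone. For a dense class of terminal costs we also construct asymptotically optimal feedback laws from the limit (Theorem \ref{thm:feedback}).

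In Section \ref{sec:classical} we show that, under \eqref{L} and for $g\in D(A)$, the limit at age zero is the unique classical solution of
\[
\cD_Gw=Aw,\qquad w(0)=g
\]
(Theorem \ref{thm:classical}). Finally, in Section \ref{sec:sharp} we prove that \eqref{L} is necessary as well as sufficient for a limit with the subdiffusive short-time behaviour, provided $A\ne0$ (Theorem \ref{thm:sharp}). When \eqref{L} fails we show how the problem degenerates, but we do not identify a limit. Throughout, the control acts on the holding times only, and not on the destinations of the jumps.

\section{Setting, notation and standing assumptions}\label{sec:setting}

\subsection{The rescaled control problem}

Let $K$ be a compact metric space and $E=C(K)$. Let $\cE\supset E$ be the space of bounded uniformly continuous functions on $K\times[0,\infty)$. All norms are supremum norms, $T>0$ is fixed, and $\eps\in(0,1]$ unless the value $0$ is explicitly allowed. The next hypothesis is in force in the whole paper.

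\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item[(1)] The function $\lambda:[0,\infty)\to[0,\infty)$ is bounded and uniformly continuous, and $\bar H(a)=\exp(-\int_0^a\lambda)$ is regularly varying at infinity with index $-\alpha$, $0<\alpha<1$. We put $\lambda_\eps(a)=\eps^{-1}\lambda(a/\eps)$ and $h_\eps=\bar H(1/\eps)$.
\item[(2)] The $P_\eps$ are Markov kernels on $K$ preserving $E$, and $A_\eps=(P_\eps-I)/h_\eps$. The operator $A$ generates a strongly continuous Markov semigroup $(\Pi_s)$ on $E$. For each $w\in D(A)$ there are $w_\eps\in E$ with $w_\eps\to w$ and $A_\eps w_\eps\to Aw$.
\item[(3)] $U=[u_-,u_+]$ with $0<u_-\le1\le u_+<\infty$. The cost $c:U\to[0,\infty)$ is continuous and convex, and $c(1)=0$.
\end{enumerate}
\end{hypothesis}

Random walks on $\R^d$ approximating a L\'evy process are included, by one-point compactification. Condition (2) implies that $P_\eps\to I$ strongly, and that $P_\eps^{\lfloor s/h_\eps\rfloor}\to\Pi_s$ strongly \cite[Theorem 1.6.5]{EK}. It also implies
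\begin{equation}\label{closed}
w_\eps\to w,\quad A_\eps w_\eps\to f\qquad\Longrightarrow\qquad w\in D(A),\quad Aw=f .
\end{equation}
Indeed, let $\tilde w_\eps$ approximate $\tilde w=(I-A)^{-1}(w-f)$ as in (2). Then $\|w_\eps-\tilde w_\eps\|\le\|(I-A_\eps)(w_\eps-\tilde w_\eps)\|\to0$.

We put $m_\eps(a)=h_\eps/\bar H(a/\eps)$, and also $m_0(a)=a^\alpha$, $\lambda_0(a)=\alpha/a$, $P_0=I$, $A_0=A$. Then $m_\eps'=\lambda_\eps m_\eps$, $m_\eps(0)=h_\eps$, and $m_\eps\to m_0$ locally uniformly. The ratio $\int_0^s\bar H/(s\bar H(s))$ is continuous and tends to $1$ at zero. By Karamata's theorem \cite{BGT} it tends to $1/(1-\alpha)$ at infinity. Hence there is a constant $C_*$ such that
\begin{equation}\label{karamata}
\int_0^b\frac{da}{m_\eps(a)}\le \frac{C_*\,b}{m_\eps(b)},\qquad b>0,\ \eps\in[0,1].
\end{equation}

Let $(X_s,a_s)$ be the semi-Markov process with rate $\lambda_\eps$ and jump kernel $P_\eps$. A jump from a state to itself resets the age; to stay literally within \cite{BC}, one adjoins to the state the parity of the number of jumps. Under a predictable $U$-valued control $u$ the jump rate becomes $u_s\lambda_\eps(a_{s-})$. For $g\in\cE$ we define
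\[
J_\eps(t,x,a,u)=\E_u^{x,a}\Big[\int_0^t\lambda_\eps(a_s)c(u_s)\,ds+g(X_t,a_t)\Big],\qquad v_\eps=\inf_uJ_\eps .
\]
Let $G(z)=\min_{u\in U}\{c(u)+uz\}$, and let $\hat u(z)$ be the smallest minimizer. By \cite[Lemma 4.1 and Corollary 4.9]{BC}, $v_\eps$ is the unique bounded solution of
\begin{equation}\label{HJB}
v_\eps(t,x,a)=g(x,a+t)+\int_0^t\lambda_\eps(a+s)\,G\big(z_\eps(t-s,x,a+s)\big)\,ds,
\end{equation}
where $z_\eps(t,x,a)=p_\eps(t,x)-v_\eps(t,x,a)$ and $p_\eps(t)=P_\eps v_\eps(t,\cdot,0)$. The identity in the proof of \cite[Proposition 3.4]{BC} takes the form
\begin{equation}\label{fundamental}
J_\eps(t,x,a,u)-v_\eps(t,x,a)=\E_u^{x,a}\int_0^t\lambda_\eps(a_s)\big[c(u_s)+u_sz_\eps-G(z_\eps)\big]ds,
\end{equation}
with $z_\eps$ evaluated at $(t-s,X_s,a_s)$.

We shall often use the following \emph{counting bound}. Suppose that each holding time outlasts the horizon with conditional probability at least $q$. Then the mean number of holding times begun before the horizon is at most $1/q$.

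\subsection{The logarithmic condition}

The function $G$ is concave, $G(0)=0$, $G(z)\le z$, and all its difference quotients lie in $U$. By convention the quotient between two equal points is $1$. Let $\gamma(z)=|G(z)/z-1|$. Let $\omega(\rho)$ be the supremum of $|\theta-1|$ over the difference quotients $\theta$ of $G$ on $[-\rho,\rho]$. This function is bounded and nondecreasing.

\begin{lemma}\label{lem:dini}
We have
\[
\int_0^1\gamma(z)\frac{dz}z<\infty\iff\int_{u_-}^1|\log c|<\infty,\qquad
\int_0^1\gamma(-z)\frac{dz}z<\infty\iff\int_1^{u_+}|\log c|<\infty .
\]
Under \eqref{L}, $\int_0^1\omega(\rho)\,d\rho/\rho<\infty$.
\end{lemma}

\begin{proof}
For $z>0$ we have $\gamma(z)=\max_{u\le1}\{1-u-c(u)/z\}$. Let $\sigma(\rho)$ be the length of the interval $\{u\le1:c(u)\le\rho\}$. A maximizer satisfies $c(u)\le u_+z$, so
\[
\sigma(z^2)-z\le\gamma(z)\le\sigma(u_+z).
\]
By Fubini's theorem $\int_0^1\sigma(\rho)\,d\rho/\rho=\int_{u_-}^1\log^+(1/c)$. This gives the first equivalence, and the second is proved in the same way. By concavity, each slope of $G$ on $[-\rho,\rho]$ lies between those of the chords over $[\rho,2\rho]$ and $[-2\rho,-\rho]$. Hence $\omega(\rho)\le2\gamma(2\rho)+2\gamma(-2\rho)$.
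\end{proof}

Under \eqref{L} we can therefore define
\[
\Psi(z)=z\exp\int_0^z\Big(\frac1{G(s)}-\frac1s\Big)ds .
\]
This is an increasing $C^1$ diffeomorphism of $\R$ with $\Psi'(0)=1$ and $\Psi'G=\Psi$. It is the classical Koenigs linearization of the flow $z'=G(z)$. The Dini condition plays here the role that the $x\log x$ condition plays for branching processes.

\subsection{Nonlinear semigroups}

An operator $\cA$ on $\cE$ is \emph{m-dissipative} if, for every $\beta>0$, the map $I-\cA/\beta$ is a bijection from $D(\cA)$ onto $\cE$ with a nonexpansive inverse $\cJ_\beta$. We use three known results on densely defined operators.
\begin{enumerate}
\item[(S1)] If $\cA$ is m-dissipative, then $S(t)=\lim_n\cJ_{n/t}^n$ is a strongly continuous semigroup of nonexpansive maps, and $\|S(t)v-S(s)v\|\le|t-s|\,\|\cA v\|$ for $v\in D(\cA)$ \cite{CL}.
\item[(S2)] If $\cA_\eps$ and $\cA_0$ are m-dissipative and $\cJ^\eps_\beta\phi\to\cJ^0_\beta\phi$ for all $\beta$ and $\phi$, then $S_\eps(t)g\to S_0(t)g$ for all $g$, locally uniformly in $t$ \cite{BP}.
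\item[(S3)] The sum of the generator of a linear contraction semigroup and a continuous, everywhere defined, dissipative map is m-dissipative. Its semigroup solves the variation of constants formula \cite{Webb}.
\end{enumerate}

For $\eps>0$ let $\cA_\eps=\partial_a+B_\eps$, where $\partial_a$ generates the shift on $\cE$ and $B_\eps v=\lambda_\eps G(P_\eps v(\cdot,0)-v)$. For small $\tau>0$ the map $I+\tau B_\eps$ preserves order and commutes with the addition of constants. It is thus nonexpansive, and so $B_\eps$ is dissipative. The variation of constants formula is \eqref{HJB}. By (S3), $v_\eps(t)=S_\eps(t)g$.

\section{A nonlinear Caputo derivative}\label{sec:derivative}

Throughout this section we assume \eqref{L}. For $\eps\in[0,1]$ and $b,R>0$, let $\cZ_\eps(b,R)$ be the set of locally absolutely continuous functions $z$ on $(0,b]$ such that
\[
z'=\lambda_\eps G(z)-\eta,\qquad |z|\le R,\qquad|\eta|\le R/b .
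\]

\begin{lemma}\label{lem:flux}
Let $z,\tilde z\in\cZ_\eps(b,R)$. The following statements hold, with constants $C$ independent of $\eps$ and $b$.
\begin{enumerate}
\item[(i)] $|z(a)|\le Cm_\eps(a)/m_\eps(b)$, and the limit $F(z)=\lim_{a\downarrow0}z(a)/m_\eps(a)$ exists.
\item[(ii)] Let $\theta(a)$ be the difference quotient of $G$ between $z(a)$ and $\tilde z(a)$. The function
\begin{equation}\label{k}
k(a)=\frac1{m_\eps(a)}\exp\Big(-\int_0^a\lambda_\eps(\theta-1)\Big)
\end{equation}
satisfies $k'=-\lambda_\eps\theta k$ and $C^{-1}\le km_\eps\le C$ on $(0,b]$. Moreover, $k(z-\tilde z)\to F(z)-F(\tilde z)$ as $a\downarrow0$.
\item[(iii)] Let $z_\eps\in\cZ_\eps(b,R)$, $\eps\in[0,1]$, depend on a parameter. If $z_\eps(a)\to z_0(a)$ for each $a$, uniformly in the parameter, then $F(z_\eps)\to F(z_0)$ uniformly in the parameter.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Psi'G=\Psi$ and $m_\eps'=\lambda_\eps m_\eps$, we have
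\begin{equation}\label{koenigs}
\big(\Psi(z)/m_\eps\big)'=-\Psi'(z)\,\eta/m_\eps .
\end{equation}
On $[-R,R]$ the function $\Psi'$ lies between two positive constants. Integrating from $a$ to $b$ and using \eqref{karamata}, we get the bound in (i). We also see that $\hat F(z)=\lim_{a\downarrow0}\Psi(z(a))/m_\eps(a)$ exists, and that
\begin{equation}\label{rate}
\Big|\hat F(z)-\frac{\Psi(z(a))}{m_\eps(a)}\Big|\le\frac{Ca}{b\,m_\eps(a)} .
\end{equation}
If $\eps=0$, then $z(0+)=0$ and $F=\hat F$. If $\eps>0$, then $F=z(0+)/h_\eps$ and $\hat F=\Psi(z(0+))/h_\eps$. This proves (i).

By (i) and the substitution $\rho=m_\eps(a)/m_\eps(b)$,
\[
\int_0^b\lambda_\eps|\theta-1|\,da\le\int_0^1\omega(C\rho)\frac{d\rho}\rho<\infty,
\]
which gives (ii). In (iii), \eqref{rate} shows that $\limsup_\eps|\hat F(z_\eps)-\hat F(z_0)|\le Ca^{1-\alpha}/b$, uniformly in the parameter, for each $a$. Finally $\hat F(z_\eps)-F(z_\eps)\to0$ uniformly, because $z_\eps(0+)=O(h_\eps)$ and $\Psi'(0)=1$.
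\end{proof}

Let $y$ be continuous on $[0,T]$ and locally Lipschitz on $(0,T]$. For $t\in(0,T]$, let $\varphi$ be the solution on $(0,t]$ of
\begin{equation}\label{phi}
\varphi'(a)=-\frac\alpha a\,G(z(a)),\qquad z(a)=y(t-a)-\varphi(a),\qquad\varphi(t)=y(0).
\end{equation}
Writing $G(z)=\theta z$ with $\theta\in U$, we see that $\varphi(a)$ is an average of values of $y$ on $[0,t]$. So $|z|$ is at most the oscillation of $y$ on $[0,t]$. Since $z'=\lambda_0G(z)-\dot y(t-a)$, we have $z\in\cZ_0(t/2,R)$ for some $R$.

\begin{definition}
We set $\cD_Gy(t)=F(z)=\lim_{a\downarrow0}a^{-\alpha}z(a)$.
\end{definition}

Suppose that $y$ is also absolutely continuous on $[0,T]$. Integrating the derivatives of $a^{-\alpha}\Psi(z)$ and of $a^{-\alpha}z$ over $(0,t]$, with $z(t)=0$, we obtain
\begin{equation}\label{formula}
\cD_Gy(t)=\int_0^ta^{-\alpha}\Psi'(z(a))\,\dot y(t-a)\,da
=\cD y(t)+\alpha\int_0^t\frac{z(a)-G(z(a))}{a^{1+\alpha}}\,da .
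\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $y,\tilde y$ be as above, with $y(0)=\tilde y(0)$. Suppose that $d=y-\tilde y$ attains its maximum over $[0,t]$ at $t$. Then, for some $k(t)>0$,
\[
\cD_Gy(t)-\cD_G\tilde y(t)\ge k(t)\,d(t).
\]
If the derivatives of $y$ and $\tilde y$ are bounded by $Ms^{\alpha-1}$, then $k(t)\ge t^{-\alpha}/C$, with $C$ depending only on $M,T,\alpha,G$.
\end{lemma}

\begin{proof}
Define $k$ on $(0,t]$ by \eqref{k} with $\eps=0$. Equation \eqref{phi} gives $(k(\varphi-\tilde\varphi))'(a)=k'(a)d(t-a)$. As $k'\le0$ and $\varphi(t)=\tilde\varphi(t)$, it follows that $k(a)(\varphi-\tilde\varphi)(a)\le(k(a)-k(t))d(t)$. Therefore
\[
k(a)(z-\tilde z)(a)\ge k(a)\big(d(t-a)-d(t)\big)+k(t)d(t).
\]
The first term on the right is $O(a^{1-\alpha})$, and we let $a\downarrow0$. Under the additional assumption, $z,\tilde z\in\cZ_0(t/2,R)$ with $R$ independent of $t$. It remains to use Lemma \ref{lem:flux}(ii) and $k(t)\ge2^{-\alpha u_+}k(t/2)$.
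\end{proof}

The next result shows that $\cD_G$ is not a Caputo derivative in disguise, except in one case.

\begin{proposition}\label{prop:rigid}
\begin{enumerate}
\item[(i)] The operator $\cD_G$ determines $U$ and $c$.
\item[(ii)] Let $I$ be an open interval of length $\ell$. There is $\Phi\in C^1(I)$ with $\Phi'>0$ such that
\[
\cD_Gy=\cD(\Phi\circ y)/\Phi'(y)\quad\text{for all Lipschitz }y:[0,T]\to I
\]
if and only if, on $(-\ell,\ell)$, either $G(z)=z$ or $G(z)=(1-e^{-\kappa z})/\kappa$ for some $\kappa>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y_n(s)=\xi-\rho+\rho\min(ns,1)$. By \eqref{koenigs}, $a^{-\alpha}\Psi(z(a))$ is constant on $(0,t-1/n]$, and $z(t-1/n)\to\rho$. Hence $\cD_Gy_n(t)\to t^{-\alpha}\Psi(\rho)$. So $\cD_G$ determines $\Psi$, then $G=\Psi/\Psi'$, and then $U$ and $c$ by convex duality.

If $\Phi$ exists, the same functions give $\Phi(\xi)-\Phi(\xi-\rho)=\Phi'(\xi)\Psi(\rho)$ whenever $\xi,\xi-\rho\in I$. Differentiating in $\rho$, we find $\Phi'(\xi-\rho)=\Phi'(\xi)\Psi'(\rho)$. Thus the increments of the continuous function $\log\Phi'$ are translation invariant, and this function is affine. So $\Psi'(\rho)=e^{\kappa\rho}$ for $|\rho|<\ell$. This gives the stated form of $G$, with $\kappa\ge0$ by concavity. Conversely, if $\kappa>0$ and $\Phi(\xi)=-e^{-\kappa\xi}$, then $\Phi(\varphi)$ solves \eqref{phi} with $G$ replaced by the identity and $y$ by $\Phi\circ y$. The case $G(z)=z$ is immediate.
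\end{proof}

The exceptional Hamiltonian comes from the entropy $c(u)=(u\log u-u+1)/\kappa$, and $\Phi$ is then the familiar Hopf--Cole transformation.

\section{The scaling limit}\label{sec:limit}

We continue to assume \eqref{L}.

\subsection{Convergence of the value functions}

Let $D(\cA_0)$ be the set of $v\in\cE$ with the following three properties, where $w=v(\cdot,0)$.
\begin{enumerate}
\item[1.] The function $v(x,\cdot)$ is $C^1$ on $(0,\infty)$ for each $x$.
\item[2.] The function $\partial_av+\frac\alpha aG(w-v)$ extends to an element of $\cE$, which we call $\cA_0v$.
\item[3.] We have $w\in D(A)$, and $\lim_{a\downarrow0}a^{-\alpha}(w(x)-v(x,a))=Aw(x)$ for each $x$.
\end{enumerate}
Thus $A$ enters only through a boundary condition of Wentzell type at age zero. To solve the resolvent equation we first study it for a fixed state $x$.

\begin{lemma}\label{lem:ode}
Let $\beta>0$, $\eps\in[0,1]$ and $\psi\in C_b([0,\infty))$. The equation
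\[
z'=\lambda_\eps G(z)+\beta(z-\psi)
\]
has a unique bounded solution $Z_\eps\psi$ on $(0,\infty)$. The map $Z_\eps$ is nonexpansive, and $Z_\eps0=0$. Put $F_\eps(\psi)=F(Z_\eps\psi)$, and let $\|\psi\|,\|\tilde\psi\|\le R$.
\begin{enumerate}
\item[(i)] $F_\eps(\psi)-F_\eps(\tilde\psi)=\int(\psi-\tilde\psi)\,d\nu$ for a positive measure $\nu$ whose mass $\bar\nu$ satisfies
\[
C^{-1}\le\bar\nu\,m_\eps(1/\beta)\le C,
\]
with $C$ independent of $\eps$ and $\beta$. If $\eps>0$, then also $h_\eps\bar\nu\le1$.
\item[(ii)] As $\eps\to0$, $\|Z_\eps\psi-Z_0\psi\|\to0$ and $F_\eps(\psi)\to F_0(\psi)$, uniformly for $\|\psi\|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $y$ of two solutions satisfies $y'=(\beta+\lambda_\eps\theta)y-\beta(\psi-\tilde\psi)$ with $\theta\in U$. Hence, for $a<n$,
\[
|y(a)|\le e^{-\beta(n-a)}|y(n)|+\|\psi-\tilde\psi\| .
\]
This gives uniqueness and nonexpansiveness. It also gives existence, since the solutions with $z(n)=0$ are bounded by $\|\psi\|$ and converge as $n\to\infty$.

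We have $Z_\eps\psi\in\cZ_\eps(1/\beta,2R)$. Define $k$ on $(0,\infty)$ by \eqref{k}. Then $(e^{-\beta a}ky)'=-\beta e^{-\beta a}k\,(\psi-\tilde\psi)$, so the identity in (i) holds with $\nu(da)=\beta e^{-\beta a}k(a)\,da$. The bounds on $\bar\nu$ follow from Lemma \ref{lem:flux}(ii), from \eqref{karamata}, and from the fact that $k$ is nonincreasing, with $k(0)=1/h_\eps$ if $\eps>0$.

For (ii), put $z_0=Z_0\psi$ and $y=Z_\eps\psi-z_0$, so that
\[
y'=(\beta+\lambda_\eps\theta)y+(\lambda_\eps-\lambda_0)G(z_0).
\]
Fix $\delta\in(0,1/\beta)$ and $N>0$. On $[\delta,\infty)$ the function $G(z_0)$ is bounded and Lipschitz, uniformly in $\psi$. The integrating factor $s\mapsto\exp(-\int_a^s(\beta+\lambda_\eps\theta))$ is monotone and at most $1$. An integration by parts on $[a,a+N]$ therefore gives, for $a\ge\delta$,
\[
|y(a)|\le2Re^{-\beta N}+C_{\delta,N}\sup_{a\le s\le a+N}\Big|\int_a^s(\lambda_\eps-\lambda_0)\Big| .
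\]
The last integral equals $\log(\bar H(a/\eps)/\bar H(s/\eps))-\alpha\log(s/a)$. It tends to zero uniformly in $a\ge\delta$ and $s\in[a,a+N]$, by the uniform convergence theorem for regularly varying functions \cite{BGT}. For $a\le\delta$, Lemma \ref{lem:flux}(i) gives $|y(a)|\le C_\beta(m_\eps(\delta)+\delta^\alpha)$. We let $\eps\to0$, then $N\to\infty$, then $\delta\to0$. The convergence of $F_\eps$ follows from Lemma \ref{lem:flux}(iii).
\end{proof}

Let $\eps\in[0,1]$ and $\phi\in\cE$. By the definitions, a function $v\in\cE$ with $w=v(\cdot,0)$ solves $v-\cA_\eps v/\beta=\phi$ if and only if, with $p=P_\eps w$,
\begin{equation}\label{resolvent}
v(x,\cdot)=p(x)-Z_\eps\big(p(x)-\phi(x,\cdot)\big),\qquad A_\eps w(x)=F_\eps\big(p(x)-\phi(x,\cdot)\big),\qquad x\in K.
\end{equation}
For $\eps>0$ the second equation simply says that the first one gives $v(x,0)=w(x)$. We abbreviate it as $A_\eps w=F_\eps(P_\eps w-\phi)$.

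\begin{lemma}\label{lem:stab}
Let $\eps>0$, $w_\eps=(\cJ_\beta^\eps\phi)(\cdot,0)$ and $\tilde w\in E$, with $\|\phi\|,\|\tilde w\|\le R$. Then, with $C$ independent of $\eps$ and $\beta$,
\[
\|w_\eps-\tilde w\|\le C\,m_\eps(1/\beta)\,\|A_\eps\tilde w-F_\eps(P_\eps\tilde w-\phi)\| .
\]
\end{lemma}

\begin{proof}
Let $e$ be the function inside the last norm, and let $d=w_\eps-\tilde w$. Note that $\|w_\eps\|\le R$. By Lemma \ref{lem:ode}(i), $A_\eps d=\bar\nu P_\eps d-e$, where $\bar\nu$ depends on $x$. Equivalently, $d=(1-h_\eps\bar\nu)P_\eps d+h_\eps e$. Since $h_\eps\bar\nu\le1$, we obtain $\|d\|\le\|e\|/\inf\bar\nu$.
\end{proof}

\begin{theorem}\label{thm:limit}
Assume Hypothesis \ref{hyp} and \eqref{L}. Then $\cA_0$ is densely defined and m-dissipative. For every $g\in\cE$,
\[
v_\eps\to v:=S_0(\cdot)g\qquad\text{uniformly on }[0,T]\times K\times[0,\infty).
\]
In particular $v$ depends only on $\alpha$, $A$, $c$ and $g$. It satisfies \eqref{HJB} with $\eps=0$ for all $a>0$.
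\end{theorem}

\begin{proof}
\emph{Surjectivity.} Fix $\beta$ and $\phi$. Let $0<\nu_-\le\nu_+$ be the bounds for $\bar\nu$ in Lemma \ref{lem:ode}(i), with $\eps=0$ and $R=2\|\phi\|$. On the ball $\{w\in E:\|w\|\le\|\phi\|\}$ define
\[
\Lambda w=(\nu_+-A)^{-1}\big(\nu_+w-F_0(w-\phi)\big).
\]
This map preserves order and has Lipschitz constant at most $1-\nu_-/\nu_+$. It does not increase the constant function $\|\phi\|$, and it does not decrease the constant function $-\|\phi\|$. So it maps the ball into itself and has a fixed point $w$, which satisfies $Aw=F_0(w-\phi)$.

Define $v$ by \eqref{resolvent}. It is continuous in $x$, uniformly in $a$, because $Z_0$ is nonexpansive. Uniformly in $x$, it is Lipschitz in $a$ away from zero, and $w-v=O(a^\alpha)$. Hence $v\in D(\cA_0)$ and $v-\cA_0v/\beta=\phi$.

\emph{Convergence of the resolvents.} Let $v\in D(\cA_0)$ be arbitrary, and put $\phi=v-\cA_0v/\beta$ and $w=v(\cdot,0)$. Choose $\tilde w_\eps\to w$ with $A_\eps\tilde w_\eps\to Aw$. Then $P_\eps\tilde w_\eps\to w$, and Lemma \ref{lem:ode} gives
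\[
A_\eps\tilde w_\eps-F_\eps(P_\eps\tilde w_\eps-\phi)\to Aw-F_0(w-\phi)=0
\]
uniformly. By Lemma \ref{lem:stab}, $(\cJ^\eps_\beta\phi)(\cdot,0)\to w$. By \eqref{resolvent} and Lemma \ref{lem:ode}(ii), $\cJ_\beta^\eps\phi\to v$ in $\cE$. Since the $\cJ_\beta^\eps$ are nonexpansive, it follows that $\cA_0$ is m-dissipative and that $\cJ^\eps_\beta\to\cJ_\beta^0$ pointwise.

\emph{Density.} Consider the functions $\phi\in\cE$ with $\partial_a\phi\in\cE$ which coincide with some $w\in D(A)$ for all small $a$. They are dense in $\cE$. Let $\Theta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $\delta$ put
\[
v(x,a)=\phi(x,a)-\Theta(a/\delta)\,\Psi^{-1}\big(a^\alpha Aw(x)\big).
\]
For $a\le\delta$ we have $\partial_av+\frac\alpha aG(w-v)=0$, and $a^{-\alpha}(w-v)\to Aw$ as $a\downarrow0$. So $v\in D(\cA_0)$, and $v\to\phi$ as $\delta\to0$.

The convergence of $v_\eps$ now follows from (S2). For $a>0$ we can pass to the limit in \eqref{HJB}. Indeed, the integrands $G(z_\eps)$ converge uniformly to a continuous function, and the measures $\lambda_\eps(a+s)\,ds$ converge weakly on $[0,t]$.
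\end{proof}

\subsection{Asymptotically optimal controls}

Let $z(t,x,a)=v(t,x,0)-v(t,x,a)$. For $\delta\in(0,T)$ we define a feedback control by
\[
u^\delta_s=\hat u\big(z(T-s,X_{s-},a_{s-})\big)\quad\text{if }a_{s-}\ge\delta,\qquad u_s^\delta=1\quad\text{otherwise}.
\]
This feedback law does not depend on $\eps$, and it depends on the microscopic model only through $\alpha$ and $A$.

\begin{theorem}\label{thm:feedback}
Assume Hypothesis \ref{hyp} and \eqref{L}, and let $g\in D(\cA_0)$. Then
\[
\lim_{\delta\to0}\ \limsup_{\eps\to0}\ \sup_{x\in K}\big(J_\eps(T,x,0,u^\delta)-v_\eps(T,x,0)\big)=0 .
\]
\end{theorem}

\begin{proof}
In the $\eps$-problem we may replace $g$ by $g_\eps=\cJ_1^\eps(g-\cA_0g)$, since $g_\eps\to g$. The norms $\|\cA_\eps g_\eps\|$ are bounded, so by (S1) the $v_\eps$ are Lipschitz in $t$, uniformly in $\eps$. By \eqref{HJB},
\[
v_\eps(t+s,x,a)-v_\eps(t,x,a+s)=\int_0^s\lambda_\eps(a+r)\,G\big(z_\eps(t+s-r,x,a+r)\big)\,dr .
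\]
Letting $s\downarrow0$, we see that $z_\eps(t,x,\cdot)\in\cZ_\eps(T,R)$ with a fixed $R$. Hence $|z_\eps|\le Cm_\eps(a)$ for $a\le T$. Since $z_\eps\to z$ uniformly, also $|z|\le Ca^\alpha$.

The minimizer $\hat u(z)$ is a supergradient of $G$ at $z$. So, for fixed $\delta$ and small $\eps$, we have $|u^\delta-1|\le\omega(Cm_\eps(a))$ at all ages $a\le T$, with $C$ independent of $\delta$. Within the horizon, the conditional probability that a holding time reaches age $a$ therefore lies between $C^{-1}h_\eps/m_\eps(a)$ and $Ch_\eps/m_\eps(a)$. By the counting bound, the mean number of holding times is at most $C/h_\eps$.

The bracket in \eqref{fundamental} is at most $Cm_\eps(a)\,\omega(Cm_\eps(a))$ for $a<\delta$, and at most $2u_+\|z_\eps-z\|$ for $a\ge\delta$. Summing over the holding times, we get
\[
J_\eps(T,x,0,u^\delta)-v_\eps(T,x,0)\le C\int_0^{m_\eps(\delta)}\omega(C\rho)\frac{d\rho}\rho+\frac{C\,\|z_\eps-z\|}{m_\eps(\delta)} .
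\]
The result follows from Lemma \ref{lem:dini}.
\end{proof}

Every cost is $1$-Lipschitz in $g$, and $D(\cA_0)$ is dense. So for any $g\in\cE$ and any $\eta>0$ one obtains a single feedback law which is $\eta$-optimal from age zero for all small $\eps$.

\section{The nonlinear fractional Kolmogorov equation}\label{sec:classical}

We now take a terminal cost $g\in D(A)$, independent of the age, and we put $w(t,x)=v(t,x,0)$. Such a $g$ belongs to $D(\cA_0)$ only if $Ag=0$, so semigroup theory gives no differentiability of $w$. The required regularity will come from a renewal estimate.

\begin{definition}
A \emph{classical solution} of
\begin{equation}\label{fractional}
\cD_Gw=Aw,\qquad w(0)=g,
\end{equation}
is a continuous map $w:[0,T]\to E$, locally Lipschitz on $(0,T]$, with the following properties: $w(0)=g$, and for all $t\in(0,T]$ and $x\in K$ we have $w(t)\in D(A)$ and $\cD_G[w(\cdot,x)](t)=Aw(t,x)$.
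\end{definition}

\begin{theorem}\label{thm:classical}
Assume Hypothesis \ref{hyp} and \eqref{L}, and let $g\in D(A)$. Then $w=\lim_\eps v_\eps(\cdot,\cdot,0)$ is the unique classical solution of \eqref{fractional}. It satisfies
\begin{equation}\label{lip}
\|w(t)-w(s)\|\le C\,(t^\alpha-s^\alpha),\qquad0\le s\le t\le T .
\end{equation}
If $g\in D(A^2)$, then, uniformly on $K$,
\begin{equation}\label{short}
\lim_{t\downarrow0}\frac{w(t)-g}{t^\alpha}=\frac{\sin\pi\alpha}{\pi\alpha}\,Ag .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:limit} we are free to choose the microscopic model. We take $\lambda(a)=\alpha/(1+a)$ and $P_\eps=(I-h_\eps A)^{-1}$. Then
\[
\lambda_\eps(a)=\frac{\alpha}{a+\eps},\qquad m_\eps(a)\le(a+\eps)^\alpha,\qquad A_\eps g=P_\eps Ag .
\]
We write $w_\eps=v_\eps(\cdot,\cdot,0)$. The constants below do not depend on $\eps$.

\emph{Step 1: H\"older continuity in time.} We apply Lemma \ref{lem:stab} with $\phi=\tilde w=g$. Since $h_\eps\bar\nu\le1$, we have $|F_\eps(P_\eps g-g)|\le|A_\eps g|$. Together with \eqref{resolvent}, this gives $\|\cJ_\beta^\eps g-g\|\le Cm_\eps(1/\beta)$. Comparing $S_\eps(s)g$ with $S_\eps(s)\cJ^\eps_{1/s}g$ and using (S1), we get
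\[
\|v_\eps(t+s)-v_\eps(t)\|\le\|S_\eps(s)g-g\|\le3\,\|\cJ^\eps_{1/s}g-g\|\le C(s+\eps)^\alpha .
\]
The same bound holds for the increments of $p_\eps$, and for $\|p_\eps(s)-g\|$.

\emph{Step 2: a bound at small ages.} Write $G(z_\eps)=\theta z_\eps$ in \eqref{HJB} and solve the resulting linear equation. We find
\[
v_\eps(t,x,a)=Q(t)g(x)-\int_0^tp_\eps(t-s,x)\,Q'(s)\,ds,
\]
where $Q$ is nonincreasing, $Q(0)=1$, and $Q(s)\le((a+\eps)/(a+\eps+s))^{\alpha u_-}$. When $a+\eps\le1$, we split this average at $s=(a+\eps)^{1/2}$ and use Step 1. Since $z_\eps$ is bounded, we obtain for all $t,x,a$
\[
|z_\eps(t,x,a)|\le C_1(a+\eps)^\chi,\qquad\chi=\alpha u_-/2 .
\]

\emph{Step 3: Lipschitz continuity in time.} Put
\[
\mu(b)=\frac\alpha b+\alpha\int_b^\infty\omega(C_1s^\chi)\frac{ds}{s^2}.
\]
This function is nonincreasing. By Step 2, $\theta\lambda_\eps(a)\le\mu(a+\eps)$ for every difference quotient $\theta$ of $G$ between two values of $z_\eps$ at age $a$. By Fubini's theorem and Lemma \ref{lem:dini},
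\begin{equation}\label{mu}
\int_0^t\mu(a+\eps)\,da\le\alpha\log\frac{t+\eps}\eps+C,\qquad t\le T .
\end{equation}

Let $d_\delta(t)=(v_\eps(t+\delta)-v_\eps(t))/\delta$. Subtracting two copies of \eqref{HJB}, we see that $d_\delta$ solves the linear Kolmogorov equation of a process whose jump rate is $\theta\lambda_\eps$, with $\theta$ such a quotient. Thus
\[
d_\delta(t,x,0)=\E_\theta^{x,0}\,d_\delta(0,X_t,a_t).
\]
Moreover, \eqref{HJB} gives $|d_\delta(0,x,a)|\le u_+\lambda_\eps(a)\sup_{s\le\delta}\|z_\eps(s)\|$. As $\delta\to0$ this supremum tends to $h_\eps\|A_\eps g\|\le C\eps^\alpha$.

Let $\bar a$ be the age of a renewal process with hazard rate $\mu(\cdot+\eps)$, started at zero. We construct the jumps of $a$ and of $\bar a$ by thinning the same Poisson measure. As long as $a_s\ge\bar a_s$, every jump of $a$ is a jump of $\bar a$, because $\mu$ is nonincreasing. So $a_s\ge\bar a_s$ for all $s$, and
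\[
\E_\theta^{x,0}\lambda_\eps(a_t)\le n(t):=\E\,\mu(\bar a_t+\eps).
\]
The same coupling, applied to $\bar a_{s+\cdot}$ and to a copy started at zero, shows that $n$ is nonincreasing. (This is the monotonicity of the renewal density for decreasing hazard rates, due to Brown \cite{Brown}.) Now $\int_0^tn$ is the mean number of renewals in $[0,t]$. The counting bound and \eqref{mu} therefore give $t\,n(t)\le C(t+\eps)^\alpha\eps^{-\alpha}$. We conclude that
\[
\limsup_{\delta\downarrow0}\|d_\delta(t,\cdot,0)\|\le C(t+\eps)^\alpha/t .
\]
So $w_\eps$ and $p_\eps$ are locally Lipschitz on $(0,T]$, with this bound on their derivatives. Integrating and letting $\eps\to0$, we get \eqref{lip}.

\emph{Step 4: the equation.} Fix $t>0$ and put $\zeta_\eps(a)=z_\eps(t-a,x,a)$. By \eqref{HJB},
\[
\zeta_\eps'=\lambda_\eps G(\zeta_\eps)-\dot p_\eps(t-a,x),\qquad F(\zeta_\eps)=\zeta_\eps(0)/h_\eps=A_\eps w_\eps(t,x).
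\]
By Step 3, $\zeta_\eps\in\cZ_\eps(t/2,R)$ with $R$ independent of $\eps$ and $x$. By Theorem \ref{thm:limit}, $\zeta_\eps(a)$ converges uniformly to $w(t-a,x)-v(t-a,x,a)$, and $a\mapsto v(t-a,x,a)$ solves \eqref{phi} with $y=w(\cdot,x)$. Lemma \ref{lem:flux}(iii) then shows that $A_\eps w_\eps(t)\to\cD_Gw(t)$ uniformly on $K$. By \eqref{closed}, $w(t)\in D(A)$ and \eqref{fractional} holds.

\emph{Step 5: uniqueness.} Suppose that the difference $d$ of two classical solutions has a positive maximum over $[0,T]\times K$, at a point $(t,x)$. Then $t>0$, and $Ad(t,x)\le0$ by the positive maximum principle. But Lemma \ref{lem:max} gives $Ad(t,x)\ge k(t)d(t,x)>0$, a contradiction.

\emph{Step 6: short times.} Let $\tilde w(t)=g+\frac{\sin\pi\alpha}{\pi\alpha}\,t^\alpha Ag$, so that $\cD\tilde w=Ag$. By the first formula in \eqref{formula}, $e(t)=\cD_G\tilde w(t)-A\tilde w(t)$ tends to zero uniformly as $t\downarrow0$. Let $d=\pm(w-\tilde w)$ have a positive maximum over $[0,t]\times K$ at $(s,x)$. As in Step 5, Lemma \ref{lem:max} and \eqref{lip} give $s^{-\alpha}d(s,x)\le C\|e(s)\|$. Hence $\|w(t)-\tilde w(t)\|=o(t^\alpha)$.
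\end{proof}

\begin{remark}
By \eqref{formula}, equation \eqref{fractional} can be written as
\[
\cD w=Aw-\alpha\int_0^t\frac{z(a)-G(z(a))}{a^{1+\alpha}}\,da,
\]
with $z$ given by \eqref{phi}. The gain from the control thus appears as a memory term. Suppose that $G(z)<z$ for all $z\ne0$, as happens when $u_-<1<u_+$ and $c'(1)=0$. If $w$ also solved \eqref{linear}, then $z$ would vanish identically. So $w$ would be constant in time, and $Ag=0$. Hence, for such costs, the control has a nonzero effect in the limit whenever $Ag\neq0$.
\end{remark}

\section{Necessity of the logarithmic condition}\label{sec:sharp}

In this section we do not assume \eqref{L}. We show that if $c$ is too flat to the left of $1$, the process can be stopped at no cost. If $c$ is too flat to the right of $1$, the process can be made to cover any amount of operational time at once.

\begin{proposition}\label{prop:degenerate}
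Assume Hypothesis \ref{hyp}, and let $g\in D(A)$, $t>0$ and $x\in K$.
\begin{enumerate}
\item[(i)] If $\int_{u_-}^1|\log c|=\infty$, then $\limsup_\eps v_\eps(t,x,0)\le g(x)$.
\item[(ii)] If $\int_1^{u_+}|\log c|=\infty$, then $\limsup_\eps v_\eps(t,x,0)\le\inf_{s\ge0}\Pi_sg(x)+t^\alpha\|Ag\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $M>\|Ag\|$. We may replace $g$ by functions $g_\eps\to g$ with $\|A_\eps g_\eps\|\le M$. Then $\|P_\eps^ig_\eps-P_\eps^jg_\eps\|\le Mh_\eps|i-j|$. The controls used below depend only on the jump times. Under them the mean terminal cost is $\E[P_\eps^{N_t}g_\eps(x)]$, where $N_t$ is the number of jumps up to time $t$.

Let $\zeta$ be a nonzero solution of $\zeta'=\lambda_\eps G(\zeta)$ on an interval $[0,b]$. Separating variables, we find
\begin{equation}\label{separate}
\log\frac{m_\eps(b)\,\zeta(0)}{h_\eps\,\zeta(b)}=\int_{\zeta(0)}^{\zeta(b)}\Big(\frac1{G(z)}-\frac1z\Big)dz .
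\end{equation}
During one holding time, use the action $u(a)=\hat u(\zeta(a))$ at ages $a\le b$, and the action $1$ afterwards. The survivor function $Q(a)=\exp(-\int_0^au\lambda_\eps)$ satisfies $(Q\zeta)'=Q\lambda_\eps c(u)$ on $[0,b]$. So the mean running cost of this holding time is
\begin{equation}\label{cycle}
\mathcal C=Q(b)\zeta(b)-\zeta(0).
\end{equation}

(i) Take $b=t$ and $\zeta(0)=Mh_\eps$. The left side of \eqref{separate} is $\log(Mm_\eps(t)/\zeta(t))$. The integrand on the right is at least $\gamma(z)/z$, which is not integrable at zero by Lemma \ref{lem:dini}. This forces $\zeta(t)\to0$ as $\eps\to0$. We use the above rule in every holding time. By the counting bound and \eqref{cycle}, the total cost is at most
\[
g_\eps(x)+\frac{\mathcal C+Mh_\eps}{Q(t)}=g_\eps(x)+\zeta(t).
\]

(ii) Fix $s,b>0$. Take $\zeta(b)=-1$, and put $\xi=-\zeta(0)>0$. Since $G(z)\le z$, we have $\xi\le h_\eps/m_\eps(b)\to0$. By \eqref{separate} and Lemma \ref{lem:dini},
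\[
\log\frac{m_\eps(b)\,\xi}{h_\eps}=-\int_\xi^1\frac{\gamma(-r)}{1+\gamma(-r)}\,\frac{dr}r\longrightarrow-\infty .
\]
Hence $\mathcal C+Q(b)=\xi=o(h_\eps)$. Since $\zeta<0$, we have $u\ge1$, and \eqref{karamata} gives $\int_0^bQ\le C_*h_\eps b/m_\eps(b)$.

We use this rule in the first $n=\lfloor s/h_\eps\rfloor$ holding times, and the action $1$ afterwards. The mean running cost is at most $n\mathcal C\to0$. By Markov's inequality,
\[
\mathbb P(N_t<n)\le nQ(b)+\frac nt\int_0^bQ\le o(1)+\frac{C_*s\,b^{1-\alpha}}t .
\]
By the counting bound, $\E(N_t-n)^+\le m_\eps(t)/h_\eps$. Since $P_\eps^ng_\eps\to\Pi_sg$, we obtain
\[
\limsup_\eps v_\eps(t,x,0)\le\Pi_sg(x)+Mt^\alpha+2\|g\|\,C_*s\,b^{1-\alpha}/t .
\]
It remains to let $b\downarrow0$ and $M\downarrow\|Ag\|$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume Hypothesis \ref{hyp} and $A\neq0$. The following statements are equivalent.
\begin{enumerate}
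\item[(a)] $\int_U|\log c(u)|\,du<\infty$.
\item[(b)] For every $g\in D(A^2)$, the functions $v_\eps(t,x,0)$ converge pointwise to a function $w$ which satisfies \eqref{short} at every $x\in K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems \ref{thm:limit} and \ref{thm:classical} show that (a) implies (b). Conversely, assume (b). Since $D(A^2)$ is a core for $A$, there are $g\in D(A^2)$ and $x\in K$ with $Ag(x)>0$. By (b), $w(t,x)>g(x)$ for small $t$, which excludes case (i) of Proposition \ref{prop:degenerate}. Now replace $g$ by $-g$. Then $\Pi_sg(x)<g(x)$ for small $s>0$, whereas $w(t,x)\to g(x)$ as $t\downarrow0$. This excludes case (ii).
\end{proof}

For example, let $c(u)=\exp(-|u-1|^{-p})$ on an interval with $1$ in its interior, small enough for $c$ to be convex. This cost is positive for $u\ne1$ and flat to all orders at $1$, whatever the value of $p>0$. Yet the subdiffusive limit of Theorem \ref{thm:classical} holds for $p<1$, and, if $A\neq0$, it fails for $p\ge1$.

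\begin{thebibliography}{99}
\footnotesize

\bibitem{BC} Bandini E., Confortola F. Optimal control of semi-Markov processes with a backward stochastic differential equations approach. arXiv:1311.1063.

\bibitem{BGLQ} Berry H., Gabriel P., Lepoutre T., Quiblier N. Subdiffusive fractional limit of a jump-renewal equation. arXiv:2601.08650.

\bibitem{BGT} Bingham N. H., Goldie C. M., Teugels J. L. Regular Variation. Cambridge University Press (1987).

\bibitem{BP} Brezis H., Pazy A. Convergence and approximation of semigroups of nonlinear operators in Banach spaces. J. Funct. Anal. 9 (1972), 63--74.

\bibitem{Brown} Brown M. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Ann. Probab. 8 (1980), 227--240.

\bibitem{CD} Camilli F., De Maio R. A time-fractional mean field game. arXiv:1709.00363.

\bibitem{CL} Crandall M. G., Liggett T. M. Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. 93 (1971), 265--298.

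\bibitem{EK} Ethier S. N., Kurtz T. G. Markov Processes: Characterization and Convergence. Wiley (1986).

\bibitem{GN} Giga Y., Namba T. Well-posedness of Hamilton--Jacobi equations with Caputo's time-fractional derivative. arXiv:1612.05408.

\bibitem{KV} Kolokoltsov V., Veretennikova M. Controlled continuous time random walks and fractional Hamilton Jacobi Bellman equations. arXiv:1203.6333.

\bibitem{MS} Meerschaert M. M., Scheffler H.-P. Limit theorems for continuous-time random walks with infinite mean waiting times. J. Appl. Probab. 41 (2004), 623--638.

\bibitem{MSt} Meerschaert M. M., Straka P. Semi-Markov approach to continuous time random walk limit processes. Ann. Probab. 42 (2014), 1699--1723.

\bibitem{PT} Perthame B., Tang M. Deriving sub-diffusion equations, arXiv:2507.20602; Deriving subdiffusion equations from general renewal--jump dynamics, arXiv:2608.26740.

\bibitem{Webb} Webb G. F. Continuous nonlinear perturbations of linear accretive operators in Banach spaces. J. Funct. Anal. 10 (1972), 191--203.

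\bibitem{ZC} Zhang S., Chen Z.-Q. Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions. arXiv:2612.47124.

\end{thebibliography}
\end{document}
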